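# A Nested Method for Pseudomonotone Equilibrium Problems with Inexact Data: The Sharp Error Threshold for Deterministic Dimension-Free Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extragradient methods for equilibrium problems are usually analysed with exact data, although they are run with a fixed tolerance. We determine the accuracy that survives such errors. We consider pseudomonotone bifunctions on a real Hilbert space that are of Lipschitz type with constant $L$, have convex lower semicontinuous sections, and have an equilibrium within distance $R$ of the starting point. Each query returns a section with an arbitrary $\delta$-Lipschitz error. For every $\varepsilon>2\delta$, a deterministic method reaches accuracy $\varepsilon$ with at most $\exp(C\ln^7(2+LR/\varepsilon))$ queries in any dimension, where the very large constant $C$ depends only on $\delta/\varepsilon$. The factor 2 is sharp: if $\varepsilon<2\delta$ and $LR/\delta$ exceeds an absolute constant, every deterministic method needs a number of queries exponential in the dimension. If pseudomonotonicity is assumed only at a solution, deterministic dimension-free methods cannot go below the order $\sqrt{\delta LR}$ for such $LR/\delta$. Applications to variational inequalities, fixed point problems and relative errors are given.

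**Keywords:** equilibrium problem; pseudomonotone bifunction; Lipschitz-type condition; inexact oracle; query complexity; variational inequality

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $f:\mathcal K\times\mathcal K\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1,2] reads:

$$\text{Find } q^*\in\mathcal K \text{ such that } f(q^*,y)\ge 0,\quad \forall y\in\mathcal K. \tag{1}$$

Variational inequalities, saddle point problems and fixed point problems all take this form. The standard tool for pseudomonotone $f$ is the extragradient method of Korpelevich [3], which Tran et al. [4] adapted to (1):

$$\begin{cases} v_n=\arg\min_{y\in\mathcal K}\{\lambda f(u_n,y)+\frac12\|u_n-y\|^2\},\\ u_{n+1}=\arg\min_{y\in\mathcal K}\{\lambda f(v_n,y)+\frac12\|u_n-y\|^2\}.\end{cases}$$

Vinh and Muu [5] added an inertial term. Wairojjana et al. [6] combined inertia with relaxation and a stepsize computed from bifunction values. For Lipschitz variational inequalities with exact data, Dang and Lan [7] showed that $O(\varepsilon^{-2})$ extragradient iterations give a residual $\varepsilon$ in any dimension. Anagnostides et al. [8] gave an algorithm that is polynomial in the dimension and in $\ln(1/\varepsilon)$.

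Two features of [6] suggest our question. First, its subproblems are solved by a numerical routine, so the computed iterates contain errors that need not tend to zero. Second, its main estimate ([6], Lemma 7), like those in [4,5,7], uses pseudomonotonicity only through the Minty condition

$$f(y,q^*)\le 0,\quad\forall y\in\mathcal K. \tag{2}$$

Suppose that errors of size $\delta$ are inserted into such an estimate for a problem with Lipschitz constant $L$ and initial distance $R$. The guaranteed residual is then only of order $\sqrt{\delta LR}$, so half of the correct digits of the data are lost. Is this loss necessary?

Inexact methods for generalized monotone problems, such as [9,10], require vanishing errors. Persistent errors have been studied for convex minimization [11] and for gap functions of monotone problems [12,13]. Those arguments add up convexity or monotonicity inequalities, which are not available here. We know of no published dimension-free guarantee of order $\delta$ for pseudomonotone problems.

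In this study, we prove the following results under conditions (A1)–(A4) and the error model of Section 2.

1. Every accuracy $\varepsilon>2\delta$ is attained with a number of queries independent of the dimension. For fixed $\delta/\varepsilon$, this number is quasi-polynomial in $LR/\varepsilon$ (Theorem 1).
2. If $\varepsilon<2\delta$ and $LR/\delta$ is large enough, deterministic methods need exponentially many queries in the dimension (Theorem 2).
3. If pseudomonotonicity is weakened to (2) and $LR/\delta$ is large enough, no deterministic dimension-free method improves on the order $\sqrt{\delta LR}$ (Theorem 3).

Thus the part of pseudomonotonicity that the usual proofs discard is what recovers the lost digits. For unconstrained variational inequalities, our method also tolerates every fixed relative error smaller than one (Corollary 3).

These are results on the number of queries. The method requires the constants of the problem, and its bound is far too large for practical use. We do not know whether a polynomial bound holds for every fixed $\delta/\varepsilon<1/2$. Our lower bounds do not cover randomized methods.

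Several ingredients come from earlier work. Minimization over a small ball is used as a primitive in [14]. Applying Brouwer's theorem in finite-dimensional subspaces is the Galerkin technique of monotone operator theory [15]. Lemma 7 adapts the hidden path of Hirsch, Papadimitriou and Vavasis [16]; a Euclidean version of their lower bound is due to Rubinstein [17]. The main new step is Lemma 6, which enlarges a region known to contain no solution with only a second-order loss at each scale.

Section 2 fixes the assumptions and the error model. Section 3 presents the method and its analysis, and Section 4 gives applications. Section 5 contains the examples that prove the lower bounds.

## 2. Preliminaries

We write $B(c,r)$ for the closed ball, $P_{\mathcal K}$ for the metric projection onto $\mathcal K$, $d_{\mathcal K}$ for the distance to $\mathcal K$, and $t_+=\max\{t,0\}$.

**Lemma 1.** *Let $h:\mathcal K\to\mathbb R$ be convex and lower semicontinuous, and let $d_{\mathcal K}(c)<r$. Then $h$ has a minimizer $x$ on $\mathcal K\cap B(c,r)$. There is a multiplier $\mu\ge0$ such that $x$ minimizes $h+\mu\|\cdot-c\|$ on $\mathcal K$ and $\mu(\|x-c\|-r)=0$. Moreover,*

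$$h(y)-h(x)\ge\frac{\mu}{r}\langle c-x,y-x\rangle,\quad\forall y\in\mathcal K. \tag{3}$$

**Proof.** The minimizer exists by weak compactness, and the multiplier exists by Slater's condition ([18], Section 8.3). If $\mu=0$, then (3) is clear. Otherwise $\|x-c\|=r$, and for $t\in(0,1)$,

$$t\,(h(y)-h(x))\ge h(x+t(y-x))-h(x)\ge-\mu\big(\|x+t(y-x)-c\|-r\big).$$

Divide by $t$ and let $t\to0$. □

**Lemma 2** ([19], Lemma 2.2). *Let $p$ be uniformly distributed on the unit sphere of $\mathbb R^d$. For $x\in\mathbb R^d$ and $t\in(0,1)$, the probability that $|\langle p,x\rangle|>t\|x\|$ is at most $2e^{-dt^2/2}$.*

Given a starting point $u_0\in\mathcal E$, we impose the following conditions.

**(A1)** $f(x,x)=0$, and $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in\mathcal K$.

**(A2)** $f$ is of Lipschitz type [20]: there are $c_1,c_2>0$ with

$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in\mathcal K.$$

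We put $L=c_1+c_2$.

**(A3)** $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in\mathcal K$.

**(A4)** Problem (1) has a solution $q^*\in B(u_0,R)$.

No weak continuity in the first variable is assumed. We use (A1) in the equivalent form

$$f(x,z)>0\ \Longrightarrow\ f(z,x)<0. \tag{4}$$

A *$\delta$-inexact query* at $p\in\mathcal K$ returns a convex lower semicontinuous function $h:\mathcal K\to\mathbb R$ such that $h-f(p,\cdot)$ is $\delta$-Lipschitz on $\mathcal K$. The answer may be chosen adversarially and may depend on all earlier queries. Only queries are counted; computations with $\mathcal K$ and with the answers are free.

A point $x\in\mathcal K$ is an *$(\varepsilon,r)$-solution* if

$$f(x,y)\ge-\varepsilon\max\{\|y-x\|,r\},\quad\forall y\in\mathcal K. \tag{5}$$

We call $\varepsilon$ the accuracy. The radius $r>0$ may be prescribed as small as desired, and it enters our bound through $\ln(R/r)$. If $\mathcal K=\mathcal E$ and $f(x,y)=\langle G(x),y-x\rangle$, then (5) is equivalent to $\|G(x)\|\le\varepsilon$ for every $r$.

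## 3. A Nested Method for Pseudomonotone Equilibrium Problems and Its Convergence Analysis

The method consists of procedures $S_0,\dots,S_n$ acting on increasing length scales. For $\theta\in(0,\frac12]$ and $r\in(0,R]$, define

$$J=\ln\frac{4R}{\theta r},\quad \gamma=\frac{\theta^2}{72J},\quad \eta=\frac\gamma\theta,\quad n=\Big\lceil\frac{J}{\ln(1+\gamma)}\Big\rceil,\quad M=\Big\lceil\frac{\theta^3}{16\gamma^4}\Big\rceil,\quad r_j=(1+\gamma)^jr. \tag{6}$$

Note that $J>2$, $\gamma<1/8$, $n\le 2J/\gamma$ and $M\le\theta^3/(8\gamma^4)$.

---

**Algorithm 1** (Nested method with inexact queries)

**Initialization:** Choose $\varepsilon>2\delta$ and $0<r\le\min\{R,\frac{\varepsilon-2\delta}{8L}\}$. Put $\theta=\frac12\sqrt{1-2\delta/\varepsilon}$, take the parameters (6), and call $S_n(u_0)$.

**Procedure $S_0(c)$.**

**Step 1:** Compute $p=P_{\mathcal K}(c)$. If $\|p-c\|\ge r$, return $c+r(p-c)/\|p-c\|$.

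**Step 2:** Otherwise, query at $p$ to obtain $h$, and compute $x$ and $\mu$ as in Lemma 1. If $\mu\le\varepsilon/2$, STOP the whole algorithm and output $x$. If not, return $x$.

**Procedure $S_{j+1}(c)$.** Perform Steps 1–3 for $k=1,\dots,M$, and then return $\frac1M\sum_{k=1}^Mx^k$.

**Step 1:** Let $V_k=\operatorname{span}\{m_1,\dots,m_{k-1}\}$, with $V_1=\{0\}$. Take a maximal $\eta$-separated subset $W_k$ of the unit ball of $V_k$. For each $v\in W_k$, compute

$$c_v=c+\gamma r_jv,\qquad x_v=S_j(c_v),\qquad e_v=(x_v-c_v)/r_j.$$

**Step 2:** Find $w_k$ in the unit ball of $V_k$ such that

$$w_k=P_{V_k}\sum_{v\in W_k}\phi_v(w_k)e_v,\qquad\text{where}\quad \phi_v(w)=\frac{(2\eta-\|w-v\|)_+}{\sum_{v'\in W_k}(2\eta-\|w-v'\|)_+}. \tag{7}$$

**Step 3:** Set $x^k=\sum_v\phi_v(w_k)x_v$ and $m_k=\sum_v\phi_v(w_k)e_v-w_k$.

---

**Remark 1.** *The procedures are well defined, and each returned point satisfies $\|S_j(c)-c\|\le r_j$. This is clear for $j=0$. If it holds for $j$, then $\|e_v\|\le1$. The denominator in (7) is positive because $W_k$ is an $\eta$-net. Brouwer's theorem therefore gives $w_k$, without further queries. All $x_v$ lie in $B(c,r_{j+1})$, and so do their convex combinations.*

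*Moreover, $m_k$ is the component of $\sum_v\phi_v(w_k)e_v$ orthogonal to $V_k$. Hence*

$$\|m_k\|\le1,\qquad\langle m_k,m_l\rangle=0\quad(k\ne l). \tag{8}$$

**Remark 2.** *A volume comparison gives $|W_k|\le(3/\eta)^{k-1}$, so $S_{j+1}$ calls $S_j$ at most $(3/\eta)^M$ times. The number of queries is therefore at most $(3/\eta)^{nM}$, which does not exceed*

$$N(\theta,r):=\Big(\frac{216J}{\theta}\Big)^{C_*J^6/\theta^7},\qquad C_*=\frac{72^5}{4}. \tag{9}$$

The analysis rests on a relation between points. For $z\in\mathcal E$, put

$$D(z)=\begin{cases}\{y\in\mathcal K:f(z,y)<0\}&\text{if } z\in\mathcal K,\\ \{y\in\mathcal E:d_{\mathcal K}(y)<d_{\mathcal K}(z)\}&\text{if } z\notin\mathcal K.\end{cases}$$

We say that $x$ *dominates* $z$ if $z+t(x-z)\in D(z)$ for some $t\in(0,1]$. It dominates a set if it dominates each point of that set.

**Lemma 3.** *Under (A1) and (A3), the following statements hold.*

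*(i) No point dominates a solution of (1).*

*(ii) The points that dominate a given $z$ form a convex set.*

*(iii) If $\gamma>0$ and $x$ dominates $z'=(z+\gamma x)/(1+\gamma)$, then $x$ dominates $z$.*

**Proof.** (i) If $z$ is a solution, then $D(z)$ is empty.

(ii) The functions $f(z,\cdot)$ and $d_{\mathcal K}$ are convex. Hence $D(z)$ is convex, and $y\in D(z)$ implies $z+t(y-z)\in D(z)$ for all $t\in(0,1]$. Two dominating points can therefore be tested with a common small $t$, and the claim follows.

(iii) Choose $t\in(0,1]$ with $y=z'+t(x-z')\in D(z')$. Then $z'=\lambda z+(1-\lambda)y$ for $\lambda=t/(t+\gamma)\in(0,1)$. It suffices to show that $z'\in D(z)$.

- If $z'\notin\mathcal K$, then $d_{\mathcal K}(y)<d_{\mathcal K}(z')$, and convexity gives $d_{\mathcal K}(z')<d_{\mathcal K}(z)$.
- If $z'\in\mathcal K$ and $z\notin\mathcal K$, the claim is immediate.
- If $z,z'\in\mathcal K$, then $0=f(z',z')\le\lambda f(z',z)+(1-\lambda)f(z',y)$ and $f(z',y)<0$. Thus $f(z',z)>0$, and (4) gives $f(z,z')<0$. □

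**Lemma 4.** *Under (A1)–(A3), if Algorithm 1 stops, its output $x$ is an $(\varepsilon,r)$-solution.*

**Proof.** Whenever Step 2 of $S_0$ is executed, $\|p-x\|=\|P_{\mathcal K}c-P_{\mathcal K}x\|\le r$. By (A2), the error bound and (3), every $y\in\mathcal K$ satisfies

$$\begin{aligned}f(x,y)&\ge f(p,y)-f(p,x)-c_1r^2-c_2\|y-x\|^2\\&\ge\frac\mu r\langle c-x,y-x\rangle-\delta\|y-x\|-c_1r^2-c_2\|y-x\|^2.\end{aligned} \tag{10}$$

If $\mu\le\varepsilon/2$ and $\|y-x\|\le r$, this gives $f(x,y)\ge-(\varepsilon/2+\delta+Lr)r\ge-\varepsilon r$. If $\|y-x\|>r$, put $t=r/\|y-x\|$. Then

$$tf(x,y)\ge f(x,x+t(y-x))\ge-\varepsilon r,$$

which proves (5). □

**Lemma 5.** *Under (A1)–(A3), if $S_0(c)$ returns $x$, then $x$ dominates $B(c,\theta r)$.*

**Proof.** Let $z\in B(c,\theta r)$. If $x$ is returned in Step 1, then $d_{\mathcal K}(x)\le d_{\mathcal K}(c)-r<d_{\mathcal K}(z)$, so $x\in D(z)$.

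Suppose that $x$ is returned in Step 2. Then $x\in\mathcal K$, $\mu>\varepsilon/2$ and $\|x-c\|=r$. If $z\notin\mathcal K$, then $x\in D(z)$, so let $z\in\mathcal K$. Expanding $\|z-c\|^2\le\theta^2r^2$ yields

$$2\langle c-x,z-x\rangle\ge\|z-x\|^2+(1-\theta^2)r^2\ge2r\sqrt{1-\theta^2}\,\|z-x\|.$$

Since $r/2\le\|z-x\|\le3r/2$, we also have $c_1r^2+c_2\|z-x\|^2\le2Lr\|z-x\|$. Put $\Delta=\varepsilon-2\delta$, so that $\varepsilon\theta^2=\Delta/4$ and $Lr\le\Delta/8$. From (10),

$$\frac{f(x,z)}{\|z-x\|}\ge\frac\varepsilon2(1-\theta^2)-\delta-2Lr\ge\frac\Delta2-\frac\Delta8-\frac\Delta4>0.$$

By (4), $x\in D(z)$. □

The next lemma carries this property to larger scales. If the look-ahead vector $v$ were equal to the resulting displacement $e_v$, Lemma 3(iii) would enlarge the dominated ball by the factor $1+\gamma$ without loss. Finding such a $v$ is a general fixed point problem, which is too expensive in high dimension. The algorithm instead produces $M$ candidates whose defects $m_k$ may be large but are orthogonal. Each point of the larger ball is affected by only a few of these defects.

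**Lemma 6.** *Assume (A1), (A3) and (A4). Let $\theta\in(0,\frac12]$ and $r\in(0,R]$, and use the parameters (6). Suppose that every completed call $S_0(c)$ returns a point of $B(c,r)$ that dominates $B(c,\theta r)$. Put*

$$\zeta=\frac{9\gamma}{\theta},\qquad a_j=\frac\theta2-j\gamma\zeta.$$

*If $0\le j\le n$ and $S_j(c)$ returns $x$, then*

$$\text{for each } z\in B(c,a_jr_j),\text{ some } y\in B(x,\zeta r_j)\text{ dominates } B(z,a_jr_j). \tag{11}$$

*In particular, the call $S_n(u_0)$ cannot be completed.*

**Proof.** Since $n\gamma\zeta\le18J\gamma/\theta=\theta/4$, we have $\theta/4\le a_j\le\theta/2$ for $j\le n$. For $j=0$, take $y=x$.

Assume (11) for some $j<n$. Let $x=S_{j+1}(c)$ and $z\in B(c,a_{j+1}r_{j+1})$, and put $\xi=(z-c)/r_{j+1}$. Call an index $k$ *good* if $\langle\xi,m_k\rangle\le\gamma$, and *bad* otherwise. By (8) and Bessel's inequality,

$$\sum_k\langle\xi,m_k\rangle^2\le\|\xi\|^2\le\frac{\theta^2}{4}.$$

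Hence the proportion $\beta$ of bad indices satisfies

$$\beta\le\frac{\theta^2}{4\gamma^2M}\le\frac{4\gamma^2}{\theta}<1. \tag{12}$$

Fix a good $k$. Write $\phi_v=\phi_v(w_k)$, $\bar v=\sum_v\phi_vv$ and $\gamma'=\gamma/(1+\gamma)$. By the definitions,

$$x^k=c+r_j(\gamma\bar v+w_k+m_k).$$

For $z_k=(z+\gamma x^k)/(1+\gamma)$, it follows that

$$\frac{z_k-c_v}{r_j}=\xi+\gamma'm_k+\gamma'\big[(w_k-v)+\gamma(\bar v-v)\big].$$

If $\phi_v>0$, then $\|w_k-v\|\le2\eta$ and $\|\bar v-v\|\le4\eta$, so the bracket has norm at most $3\eta$. Since $k$ is good, $\|\xi+\gamma'm_k\|^2\le a_{j+1}^2+3\gamma^2$. Using $a_{j+1}\ge\theta/4$, we obtain

$$\frac{\|z_k-c_v\|}{r_j}\le a_{j+1}+\frac{3\gamma^2}{2a_{j+1}}+3\gamma\eta\le a_{j+1}+\frac{9\gamma^2}{\theta}=a_j.$$

The induction hypothesis thus applies to the same point $z_k$ in every call $S_j(c_v)$ with $\phi_v>0$. It gives points $y_v\in B(x_v,\zeta r_j)$ that dominate $B(z_k,a_jr_j)$. By Lemma 3(ii), $y^k=\sum_{\phi_v>0}\phi_vy_v$ dominates this ball as well, and $\|y^k-x^k\|\le\zeta r_j$.

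For any $\tilde z\in B(z,a_{j+1}r_{j+1})$, we have

$$\Big\|\frac{\tilde z+\gamma y^k}{1+\gamma}-z_k\Big\|\le a_{j+1}r_j+\gamma\zeta r_j=a_jr_j.$$

By Lemma 3(iii), $y^k$ dominates $\tilde z$. So $y^k$ dominates $B(z,a_{j+1}r_{j+1})$ for every good $k$, and so does the average $y$ of these points.

All $x^k$ lie in $B(c,r_{j+1})$. Their average over the good indices therefore differs from $x$ by at most $2\beta r_{j+1}$. By (12) and $\gamma<1/8$,

$$\|y-x\|\le\zeta r_j+\frac{8\gamma^2}{\theta}(1+\gamma)r_j\le\zeta r_j+\gamma\zeta r_j=\zeta r_{j+1}.$$

This proves (11).

Finally, $a_nr_n\ge\frac\theta4re^J=R$. If $S_n(u_0)$ were completed, (11) with $z=q^*$ would give a point that dominates $q^*$. This contradicts Lemma 3(i). □

**Theorem 1.** *Assume (A1)–(A4). Let $\delta\ge0$, $\varepsilon>2\delta$ and $0<r\le\min\{R,\frac{\varepsilon-2\delta}{8L}\}$. For any $\delta$-inexact answers, Algorithm 1 outputs an $(\varepsilon,r)$-solution after at most $N(\theta,r)$ queries, where $\theta=\frac12\sqrt{1-2\delta/\varepsilon}$. For the largest admissible $r$,*

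$$N(\theta,r)\le\exp\big(C\ln^7(2+LR/\varepsilon)\big),$$

*where $C$ depends only on $\delta/\varepsilon$.*

**Proof.** By Remark 2, the run is finite and makes at most $N(\theta,r)$ queries. By Lemmas 5 and 6, the call $S_n(u_0)$ is not completed. The algorithm must therefore stop in Step 2 of some call to $S_0$, and Lemma 4 applies.

For the largest admissible $r$, we have $R/r=\max\{1,2LR/(\theta^2\varepsilon)\}$. Thus $J$ is at most $\ln(2+LR/\varepsilon)$ times a constant depending only on $\theta$, and the last claim follows from (9). □

## 4. Applications of the Main Results

We first treat the variational inequality for an operator $G:\mathcal K\to\mathcal E$:

$$\text{Find } q^*\in\mathcal K\text{ such that }\langle G(q^*),y-q^*\rangle\ge0,\quad\forall y\in\mathcal K.$$

The conditions on $G$ are the following.

**(G1)** $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge0$ for $x,y\in\mathcal K$.

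**(G2)** $G$ is $L$-Lipschitz on $\mathcal K$.

**(G3)** There is a solution in $B(u_0,R)$.

Then $f(x,y)=\langle G(x),y-x\rangle$ satisfies (A1)–(A4) with $c_1=c_2=L/2$. A vector $g$ with $\|g-G(p)\|\le\delta$ provides the $\delta$-inexact answer $h(y)=\langle g,y-p\rangle$. In this case, the radius $r$ disappears from the guarantee.

**Corollary 1.** *Assume (G1)–(G3), and suppose that values of $G$ are available with error at most $\delta$. Take $\varepsilon>2\delta$, $r$ and $\theta$ as in Theorem 1. After at most $N(\theta,r)$ evaluations, Algorithm 1 outputs $x\in\mathcal K$ with*

$$\langle G(x),y-x\rangle\ge-\varepsilon\|y-x\|,\quad\forall y\in\mathcal K. \tag{13}$$

**Proof.** At termination, (3) gives $\langle g,y-x\rangle\ge-\frac\varepsilon2\|y-x\|$. Moreover, $\|G(x)-g\|\le Lr+\delta\le\varepsilon/2$. □

Next, let $T:\mathcal K\to\mathcal K$ be a $\kappa$-strict pseudocontraction with $0\le\kappa<1$. This means that $G=I-T$ satisfies

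$$\langle G(x)-G(y),x-y\rangle\ge\frac{1-\kappa}{2}\|G(x)-G(y)\|^2,\quad\forall x,y\in\mathcal K.$$

**Corollary 2.** *Suppose that such a mapping $T$ has a fixed point in $B(u_0,R)$ and can be evaluated with error at most $\delta$. Take $\varepsilon>2\delta$, $r$ and $\theta$ as in Theorem 1, with $L=2/(1-\kappa)$. Then Algorithm 1 outputs $x$ with $\|x-Tx\|\le\varepsilon$ after at most $N(\theta,r)$ evaluations.*

**Proof.** The operator $G=I-T$ is monotone and $L$-Lipschitz. Put $y=Tx$ in (13). □

The last application needs only a direction that has a fixed positive correlation with $G$.

**Corollary 3.** *Let $\mathcal K=\mathcal E$, assume (G1)–(G3), and let $\sigma\in(0,1]$ and $\varepsilon>0$. Suppose that a query at $c$ returns a unit vector $v$ with $\langle v,G(c)\rangle\ge\sigma\|G(c)\|$. Put $\theta=\sigma/2$ and $r=\min\{R,\sigma\varepsilon/(4L)\}$, and replace the base procedure by $S_0(c)=c-rv$. Then $S_n(u_0)$ makes at most $N(\theta,r)$ queries, and at least one queried point satisfies $\|G(c)\|\le\varepsilon$.*

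*Suppose instead that each query returns $g$ with $\|g-G(c)\|\le\rho\|G(c)\|$, where $0\le\rho<1$. Use $v=g/\|g\|$ and $\sigma=\sqrt{1-\rho^2}$, and stop if $g=0$. Then the queried point with the smallest $\|g\|$ satisfies $\|G(c)\|\le\frac{1+\rho}{1-\rho}\varepsilon$.*

**Proof.** Suppose that $\|G(c)\|>\varepsilon$ at all queried points. For $x=c-rv$ and $z\in B(c,\theta r)$,

$$\langle G(x),z-x\rangle\ge\langle G(c),z-c+rv\rangle-\tfrac32Lr^2\ge r\Big(\frac{\sigma\varepsilon}{2}-\frac{3\sigma\varepsilon}{8}\Big)>0.$$

By (4), $x$ dominates $B(c,\theta r)$. This version has no stopping test, so $S_n(u_0)$ is completed, contrary to Lemma 6.

For the second statement, the error bound gives $(1-\rho)\|G(c)\|\le\|g\|\le(1+\rho)\|G(c)\|$. In particular, $g=0$ only if $G(c)=0$. Squaring the error bound gives

$$2\langle g,G(c)\rangle\ge\|g\|^2+(1-\rho^2)\|G(c)\|^2\ge2\sigma\|g\|\,\|G(c)\|.$$

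The first statement therefore applies, and the two-sided bound on $\|g\|$ finishes the proof. □

The restriction $\rho<1$ cannot be relaxed, since for $\rho=1$ every answer may be zero.

## 5. Worst-Case Examples

The examples below are unconstrained variational inequalities in $\mathbb R^d$ with $u_0=0$. For them, accuracy $\varepsilon$ means $\|G(x)\|\le\varepsilon$. Both are built from a mapping whose fixed points are hard to find. The construction follows the idea of [16], and we prove the exact form that we need.

**Lemma 7.** *Let $c_0=1/300$. There is an absolute constant $C_0\ge1$ with the following property. Let $22N<e^{d/20000}$. Suppose that a deterministic procedure selects $x_1,\dots,x_N\in\mathbb R^d$, each on the basis of the values of a mapping $T$ at the earlier points. Then there is a $C_0$-Lipschitz mapping $T:\mathbb R^d\to B(0,1)$ for which*

$$\|x_i-T(x_i)\|\ge c_0,\qquad i=1,\dots,N.$$

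**Proof.** *The path.* Put $w=1/100$ and $m=5N+5$. Let $p_0=0$, and let $p_1,\dots,p_m$ be unit vectors with $|\langle p_k,p_l\rangle|\le w$ for $k\ne l$; they will be chosen at the end. Let $\Gamma:\mathbb R\to B(0,1)$ interpolate $\Gamma(k)=p_k$ linearly, and let it be constant on $(-\infty,0]$ and on $[m,\infty)$. Then $\Gamma$ is 2-Lipschitz, and

$$\|\Gamma(t)-\Gamma(t')\|\ge\tfrac13\min\{|t-t'|,1\},\qquad t,t'\in[0,m]. \tag{14}$$

To check (14), first suppose that $p_1,\dots,p_m$ are orthonormal. Edges then have length at least 1, adjacent edges meet at an angle of at least $\pi/4$, and nonadjacent edges are at distance at least $1/\sqrt2$. This gives (14) with the constant $\sin(\pi/8)>0.38$. In general, the Gram matrix of any four of the vectors has eigenvalues at least $0.97$, and $0.38\sqrt{0.97}>1/3$.

*The mapping.* Let $\varrho(x)$ be the distance from $x$ to the path. If $\varrho(x)\le w$, let $t_0\in[0,m]$ be the parameter of a nearest point, and define

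$$\tau(x)=\min\{t+6\|x-\Gamma(t)\|:\ t\in[0,m],\ \|x-\Gamma(t)\|\le4w\}.$$

By (14), each admissible $t$ satisfies $|t-t_0|\le3(\|x-\Gamma(t)\|+w)$. Its objective value is therefore at least $t_0-3w+3\|x-\Gamma(t)\|$, whereas $\tau(x)\le t_0+6w$. Consequently, $|\tau(x)-t_0|\le6w$, and a minimizer satisfies $\|x-\Gamma(t)\|\le3w$. This minimizer is admissible for every $x'$ with $\varrho(x')\le w$ and $\|x-x'\|\le w$. By symmetry, $|\tau(x)-\tau(x')|\le6\|x-x'\|$ for such pairs.

Define two continuous functions on $[0,w]$. The function $a$ equals $1$ on $[0,w/3]$, equals $-1$ on $[2w/3,w]$, and is affine in between. The function $b$ equals $1$ on $[0,2w/3]$ and decreases affinely to $b(w)=0$. Set

$$T(x)=\begin{cases}b(\varrho(x))\,\Gamma\big(\tau(x)+3a(\varrho(x))\big)&\text{if }\varrho(x)\le w,\\0&\text{otherwise.}\end{cases}$$

The preceding estimates, together with $b(w)=0$ and $\|T\|\le1$, show that $T$ is Lipschitz with an absolute constant $C_0$.

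*The displacement.* Suppose that $\varrho(x)>w$ or $t_0\le m-4$. There are three cases.

- If $\varrho(x)\le w/3$, then $T(x)=\Gamma(\tau(x)+3)$. By (14), $\|x-T(x)\|\ge1/3-w$.
- If $\varrho(x)>w/3$ and $T(x)$ lies on the path, then $\|x-T(x)\|>w/3=c_0$.
- Otherwise, $T(x)$ is off the path. Since the path contains the segment $[0,p_1]$, this forces $2w/3<\varrho(x)<w$ and $\tau(x)>4$. Then $T(x)$ is a multiple of $\Gamma(\tau(x)-3)$, which involves none of the vectors $p_k$ occurring in $\Gamma(t_0)$. The Gram estimate gives $\|T(x)-\Gamma(t_0)\|\ge\sqrt{0.97/2}$, so $\|x-T(x)\|>1/2$.

In each case, $\|x-T(x)\|\ge c_0$.

*The choice of the vectors.* Choose $p_1,\dots,p_5$ in advance. After $x_i$ is selected, choose $p_{5i+1},\dots,p_{5i+5}$ one at a time. Each new vector $p$ must satisfy $|\langle p,y\rangle|\le w\|y\|$ whenever $y$ is an earlier $p_k$ or one of $x_1,\dots,x_i$. There are at most $6N+5$ conditions, and $2(6N+5)e^{-dw^2/2}<1$. Lemma 2 shows that the choice is possible.

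For $t\ge5i+1$, we have $\|\Gamma(t)\|^2\ge0.49$ and $|\langle\Gamma(t),x_i\rangle|\le w\|x_i\|$. Hence $\|x_i-\Gamma(t)\|^2\ge0.49-w^2>(4w)^2$. Only parameters below $5i+1$ can therefore affect $\min\{\varrho(x_i),w\}$ and $\tau(x_i)$. If $\varrho(x_i)\le w$, then $t_0<5i+1\le m-4$ and $\tau(x_i)+3<5i+5$.

Thus $T(x_i)$ is determined by $p_1,\dots,p_{5i+5}$ and can be supplied before $x_{i+1}$ is selected. The displacement bound applies to every $x_i$. □

The first example is a positive scalar function times $x-q^*$. It shows that the constant 2 in Theorem 1 is sharp.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $0<\varepsilon<2\delta$, $LR\ge C_1\delta$ and $22(N+1)<e^{d/20000}$. For every deterministic method making at most $N$ queries, there are an operator $G:\mathbb R^d\to\mathbb R^d$ satisfying (G1)–(G3) and answers with error at most $\delta$ for which the output $\hat x$ has $\|G(\hat x)\|>\varepsilon$.*

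**Proof.** After rescaling the variable, we may take $R=1$. Answer a query at $x$ by

$$g(x)=\frac\varepsilon2\,e(x),\qquad e(x)=\frac{x-T(x)}{\|x-T(x)\|},$$

where $T$ is given by Lemma 7 for the queries followed by the output $\hat x$. Put $q^*=T(\hat x)$, $s=c_0/(2C_0)$ and

$$\psi(x)=\Big(1-\frac{\|x-\hat x\|}{s}\Big)_+,\qquad\nu(x)=\frac{x-q^*}{\max\{\|x-q^*\|,c_0/2\}},\qquad G(x)=\Big(\varepsilon\psi(x)+\delta-\frac\varepsilon2\Big)\nu(x).$$

The operator $G$ is a positive scalar function times the monotone operator $x-q^*$, so it is pseudomonotone. It vanishes at $q^*\in B(0,1)$. Its Lipschitz constant is at most $C_1\delta$ with $C_1=2/s+4/c_0$. Since $\|\hat x-q^*\|\ge c_0$,

$$\|G(\hat x)\|=\delta+\varepsilon/2>\varepsilon.$$

It remains to check the answer at a queried point $x$. We claim that

$$\psi(x)^2\le\psi(x)\langle\nu(x),e(x)\rangle. \tag{15}$$

This is trivial if $\psi(x)=0$. Otherwise $\|x-\hat x\|<s\le c_0/2$, so $\nu(x)$ is the unit vector along $x-T(\hat x)$. It follows that

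$$\|\nu(x)-e(x)\|\le\frac{2\|T(x)-T(\hat x)\|}{\|x-T(x)\|}\le\frac{\|x-\hat x\|}{s}.$$

Hence $\langle\nu(x),e(x)\rangle\ge\psi(x)$, which proves (15).

Expanding the square and using (15) gives $\|\psi(x)\nu(x)-\frac12e(x)\|\le\frac12$. Therefore

$$\|G(x)-g(x)\|\le\frac\varepsilon2+\Big(\delta-\frac\varepsilon2\Big)=\delta.\qquad\square$$

The second example shows that Theorem 1 cannot be derived from the Minty condition (2).

**Theorem 3.** *There are absolute constants $c,C_2>0$ with the following property. Let $\delta>0$, $LR\ge C_2\delta$, $d>2N+2$ and $22(N+1)<e^{d/20000}$. For every deterministic method making at most $N$ queries, there are an $L$-Lipschitz operator $G:\mathbb R^d\to\mathbb R^d$ with a zero $q^*\in B(0,R)$ satisfying*

$$\langle G(x),x-q^*\rangle\ge0,\quad\forall x\in\mathbb R^d,$$

*and answers with error at most $\delta$, for which the output has $\|G(\hat x)\|\ge c\sqrt{\delta LR}$.*

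**Proof.** Put $C_2=C_0+4$, $A=L/C_2$ and $\ell=2\sqrt{\delta R/A}$. Then $\delta\le AR$ and $\ell\le2R$. Write $T_\ell(x)=\ell\,T(x/\ell)$, and answer a query at $x$ by $g(x)=A(x-T_\ell(x))$. By Lemma 7, $T$ can be chosen so that $\|g\|\ge Ac_0\ell$ at all queried points and at $\hat x$.

Since $d>2N+2$, there is a unit vector $u$ orthogonal to these points and to their images under $T_\ell$. Let $\Pi$ be the orthogonal projection onto $u^\perp$. For $x=y+tu$ with $y\perp u$, define

$$G(x)=Ay-\chi(t)\big(A\,\Pi T_\ell(y)+\delta u\big),\qquad\chi(t)=\min\{1,(1-t/R)_+\}.$$

The Lipschitz constant of $G$ is at most $A+AC_0+(A\ell+\delta)/R\le L$, and $G$ vanishes at $q^*=Ru$. Since $\chi(t)(R-t)\ge\chi(t)^2R$,

$$\langle G(x),x-q^*\rangle\ge A\|y\|^2-\chi(t)A\ell\|y\|+\chi(t)^2\delta R=A\Big(\|y\|-\frac{\chi(t)\ell}{2}\Big)^2\ge0.$$

At the queried points and at $\hat x$, we have $G=g-\delta u$ and $g\perp u$. The answers therefore have error $\delta$, and

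$$\|G(\hat x)\|\ge Ac_0\ell=\frac{2c_0}{\sqrt{C_2}}\sqrt{\delta LR}.\qquad\square$$

**Remark 3.** *In an infinite-dimensional Hilbert space, the vectors $p_k$ and $u$ can always be chosen exactly orthogonal to the earlier data. Theorems 2 and 3 then hold for every finite $N$.*
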